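# Sparse regression on Gaussian fields needs no condition number

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear model with $k$ active features out of $n$ can be learned from about $k\log(n/k)$ samples, however correlated the features are. Polynomial-time algorithms are known to approach this bound only under further assumptions, such as good conditioning or a dependency graph of small treewidth. We remove these assumptions for two standard families of Gaussian fields. The first consists of all walk-summable models, including every attractive model and every Gaussian free field on a weighted graph. The second consists of Matérn fields of noninteger smoothness observed at arbitrary locations in fixed dimension. In both cases, stepwise regression that adds a bounded number of features at a time attains the minimax prediction rate in polynomial time, without knowing the covariance.

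sparse regression | Gaussian free fields | sample complexity | Whitney extension

---

Measurements taken across a network or a region of space are often strongly correlated. Nearby sensors report almost the same value, yet a response may depend on the small differences between them. Exhaustive search finds a good sparse predictor from very few observations of this kind, but its cost is exponential in the sparsity. The guarantees for efficient methods such as the Lasso deteriorate as the features approach linear dependence (1). Deciding which correlations permit both few samples and fast computation is a central problem in learning theory (2).

Consider a matrix $X\in\mathbb R^{m\times n}$ with independent rows drawn from $\mathcal N(0,\Sigma)$, and responses

$$y=Xw+\xi,\qquad \xi\sim\mathcal N(0,\sigma^2I),$$

where $\xi$ is independent of $X$ and $w$ has at most $k$ nonzero entries. The positive definite matrix $\Sigma$, the vector $w$, and the noise level $\sigma$ are unknown. An estimate $\hat w$ has prediction error $\|\hat w-w\|_\Sigma^2$, where $\|v\|_\Sigma^2=v^\top\Sigma v$. For a failure probability $0<\delta<1/2$, set

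$$m_0=k\log(en/k)+\log(1/\delta).$$

Exhaustive search has error $O(\sigma^2m_0/m)$ once $m$ exceeds a constant multiple of $m_0$. The rate $\sigma^2k\log(n/k)/m$ cannot be improved even when $\Sigma=I$ (3).

We attain this rate efficiently for two families. A covariance is *walk-summable* if $K=\Sigma^{-1}$ remains positive definite when each off-diagonal entry is replaced by $-|K_{ij}|$ (4). This covers the *attractive* models, for which $K_{ij}\le0$ whenever $i\ne j$. In particular, it covers Gaussian free fields, whose covariance is the Green's function of a weighted graph. A *Matérn covariance* of smoothness $\nu>0$ has the form

$$\Sigma_{ij}=c\,M_\nu\big(B(x_i-x_j)\big)+\tau_i^2\,\mathbf 1_{i=j}. \tag{1}$$

Here $M_\nu(x)=|x|^\nu\mathsf K_\nu(|x|)$, with $\mathsf K_\nu$ the modified Bessel function. The distinct locations $x_i\in\mathbb R^d$, the amplitude $c>0$, the invertible matrix $B$, and the nuggets $\tau_i\ge0$ are arbitrary. Both families have unbounded condition number and unbounded treewidth.

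Kelner, Koehler, Meka, and Rohatgi (2) showed that a preconditioned Lasso is nearly optimal when the dependency graph has small treewidth. They also constructed, on graphs of large treewidth, models that defeat every preconditioner. Later algorithms handle a few outlying eigenvalues (5), a few latent variables (6), or a randomly chosen support (7). For features sampled from a stochastic process, $\ell_1$ penalization has been analyzed for well-separated active locations (8). For unrestricted $\Sigma$, there is evidence that efficient algorithms need roughly $k^2$ samples or more (6, 9).

The closest work is that of Kelner, Koehler, Meka, and Moitra (10), who learn attractive and walk-summable graphical models without a condition number. Their regression results require the features and the response to be *jointly* walk-summable. That requirement fails for every $w$ with at least two nonzero entries once $\sigma$ is small enough. To our knowledge, the problem for an arbitrary sparse response has remained open, even for free fields on a cubic lattice with arbitrary conductances. Our first result settles it.

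**Theorem 1.** *There are a universal constant $C$ and an algorithm with the following property. Let $\Sigma$ be walk-summable and $m\ge Cm_0$. Given only $X$, $y$, and $k$, the algorithm performs $\mathrm{poly}(m,n)$ arithmetic operations and returns a $Ck$-sparse vector $\hat w$ such that*

$$\|\hat w-w\|_\Sigma^2\le C\sigma^2m_0/m$$

*with probability at least $1-\delta$.*

Neither the sample size nor the operation count depends on the graph, its weights, or the signal-to-noise ratio. When $\sigma=0$, the recovery is exact. The second result treats smoother fields.

**Theorem 2.** *Fix $d\ge1$ and a noninteger $\nu>0$. There are constants $C$ and $r$ and an algorithm, depending only on $d$ and $\nu$, with the following property. Let $\Sigma$ have the form in Eq. (1), let $m\ge Cm_0$, and let $0<\eta<1/2$. Given only $X$, $y$, $k$, and $\eta$, the algorithm performs $n^r\,\mathrm{poly}(m)\log(1/\eta)$ arithmetic operations and returns a $Ck$-sparse vector $\hat w$ such that*

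$$\|\hat w-w\|_\Sigma^2\le C\sigma^2m_0/m+\eta\|w\|_\Sigma^2$$

*with probability at least $1-\delta$. For $\nu<1$, one may take $r=2$.*

Theorem 2 includes the usual choices $\nu=1/2$, $3/2$, and $5/2$. The locations need not be known and may cluster at any number of scales. The tolerance $\eta$ affects the running time but not the sample size.

A small example shows the difficulty. Let $g$ and $g'$ be independent standard Gaussians, and take the features $g$ and $g+\varepsilon g'$. Together they determine the response $g'$, although each has correlation at most $\varepsilon$ with it. Among many independent pairs of this kind, testing one feature at a time reveals almost nothing.

Our main structural result is that, in both families, such cancellations can be detected with boundedly many features. After conditioning on *any* set of features, some $r$ further features explain an $\Omega(1/k)$ fraction of the remaining signal. We call this property *locality*. For $r=1$, it is closely related to the submodularity ratio of Das and Kempe (11). The idea of testing combinations of features also appears in the dictionaries of (5).

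Our algorithm adds the best group of $r$ features and then deletes the least useful ones. Forward and backward steps and exchanges of several coordinates are established techniques (12–14). The usual analysis of a deletion relies on restricted eigenvalues, which can be arbitrarily small here. We prove that locality alone provides a cheap deletion. The active set therefore stays of size $O(k)$, and one sample of size $O(m_0)$ serves every round.

For walk-summable models, locality follows from a decomposition of the precision matrix into terms involving two variables (4, 15), together with a version of Foster's resistance identity (16). Closure under Schur complements, also used in (10), carries the decomposition through conditioning. For Matérn fields, locality is a statement about interpolation in a Sobolev space. We use Fefferman's finiteness theorem (17) to choose compatible local interpolants, and join them on a Calderón–Zygmund decomposition in the manner of (18, 19). Only $O(k)$ cubes see a change of interpolant, regardless of the number of scales or conditioned features.

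Thus neither family has a gap between the statistical rate and the rate attainable in polynomial time. Our results do not cover general covariances or Matérn fields of integer smoothness. The exponent $r$ supplied by the finiteness theorem may be large when $\nu>1$, and we have not optimized the constants. It also remains open whether the same guarantees are possible in the presence of noise with exactly $k$ selected features.

## References

1. PJ Bickel, Y Ritov, AB Tsybakov, Simultaneous analysis of Lasso and Dantzig selector. *Ann. Stat.* **37** (2009).
2. JA Kelner, F Koehler, R Meka, D Rohatgi, On the power of preconditioning in sparse linear regression, in *FOCS* (2021).
3. G Raskutti, MJ Wainwright, B Yu, Minimax rates of estimation for high-dimensional linear regression over $\ell_q$-balls. *IEEE Trans. Inf. Theory* **57** (2011).
4. DM Malioutov, JK Johnson, AS Willsky, Walk-sums and belief propagation in Gaussian graphical models. *J. Mach. Learn. Res.* **7** (2006).
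5. JA Kelner, F Koehler, R Meka, D Rohatgi, Feature adaptation for sparse linear regression, in *NeurIPS* (2023).
6. JA Kelner, F Koehler, R Meka, D Rohatgi, Lasso with latents: Efficient estimation, covariate rescaling, and computational-statistical gaps, in *COLT* (2024).
7. G Chandrasekaran, R Meka, K Stavropoulos, Sparse linear regression is easy on random supports. *arXiv preprint* (2025).
8. V Koltchinskii, S Minsker, $L_1$-penalization in functional linear regression with subgaussian design. *J. Éc. polytech. Math.* **1** (2014).
9. RD Buhai, J Ding, S Tiegel, Computational-statistical gaps for improper learning in sparse linear regression, in *COLT* (2024).
10. JA Kelner, F Koehler, R Meka, A Moitra, Learning some popular Gaussian graphical models without condition number bounds, in *NeurIPS* (2020).
11. A Das, D Kempe, Submodular meets spectral: Greedy algorithms for subset selection, sparse approximation and dictionary selection, in *ICML* (2011).
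12. T Zhang, Adaptive forward-backward greedy algorithm for learning sparse representations. *IEEE Trans. Inf. Theory* **57** (2011).
13. S Shalev-Shwartz, N Srebro, T Zhang, Trading accuracy for sparsity in optimization problems with sparsity constraints. *SIAM J. Optim.* **20** (2010).
14. H Hazimeh, R Mazumder, Fast best subset selection: Coordinate descent and local combinatorial optimization algorithms. *Oper. Res.* **68** (2020).
15. EG Boman, D Chen, O Parekh, S Toledo, On factor width and symmetric H-matrices. *Linear Algebra Appl.* **405** (2005).
16. RM Foster, The average impedance of an electrical network, in *Contributions to Applied Mechanics (Reissner Anniversary Volume)* (1949).
17. C Fefferman, A generalized sharp Whitney theorem for jets. *Rev. Mat. Iberoam.* **21** (2005).
18. C Fefferman, B Klartag, Fitting a $C^m$-smooth function to data II. *Rev. Mat. Iberoam.* **25** (2009).
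19. C Fefferman, A Israel, GK Luli, Sobolev extension by linear operators. *J. Amer. Math. Soc.* **27** (2014).
20. KR Davidson, SJ Szarek, Local operator theory, random matrices and Banach spaces, in *Handbook of the Geometry of Banach Spaces*, Vol. 1 (2001).
21. T Radzik, Fractional combinatorial optimization, in *Handbook of Combinatorial Optimization* (1998).
22. H Wendland, *Scattered Data Approximation* (Cambridge University Press, 2005).
23. RL Frank, R Seiringer, Non-linear ground state representations and sharp Hardy inequalities. *J. Funct. Anal.* **255** (2008).
24. EJ McShane, Extension of range of functions. *Bull. Amer. Math. Soc.* **40** (1934).

---

# Supporting Information Text

## 1. Local covariance matrices

Let $\Gamma$ be a positive semidefinite $n\times n$ matrix. For an index set $A$ with $\Gamma_{AA}$ invertible, write

$$|z|_A^2=z_A^\top\Gamma_{AA}^{-1}z_A=\max_{\operatorname{supp}b\subseteq A}\big(2b^\top z-b^\top\Gamma b\big),\qquad |z|_\emptyset=0. \tag{2}$$

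**Definition 3** (Locality). *Let $r,\gamma\ge1$. The matrix $\Gamma$ is $(r,\gamma)$-local up to order $\ell$ if its principal submatrices of size at most $\ell$ are invertible and*

$$|z|_{S\cup T}^2\le\gamma\,|T|\max_{U\subseteq T,\ |U|\le r}|z|_{S\cup U}^2 \tag{3}$$

*for all disjoint $S,T$ with $|S\cup T|\le\ell$ and all $z$ with $z_S=0$. When $\ell=n$, we say that $\Gamma$ is $(r,\gamma)$-local.*

Let $P_S$ be the orthogonal projection onto the span of the columns of $X$ indexed by $S$, and let $R(S)=\|y-P_Sy\|^2$.

---

**Algorithm 1** Stepwise regression with groups.

**Input:** Data $X,y$, group size $r$, budget $s$, number of rounds $N$.

1. Set $S=\emptyset$, and perform steps 2–4 at most $N$ times.
2. Choose $U$ with $|U|\le r$ minimizing $R(S\cup U)$, and set $S'=S\cup U$.
3. While $|S'|>s$, delete from $S'$ an index $i$ minimizing $R(S'\setminus\{i\})$.
4. If $R(S')<R(S)$, set $S=S'$. Otherwise, leave the loop.

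**Output:** The least squares estimate $\hat w$ supported on $S$.

---

Each round solves $O(n^r)$ least squares problems with at most $s+r$ unknowns.

**Theorem 4** (Regression on local designs). *Let $\Sigma$ be $(r,\gamma)$-local and $s=\lceil256r^3\gamma^2k\rceil$. There is a constant $C=C(r,\gamma)$ such that, if $m\ge Cm_0$, then with probability at least $1-\delta$ the output of Algorithm 1 satisfies, for every $N$,*

$$\|\hat w-w\|_\Sigma^2\le C\sigma^2m_0/m+8e^{-N/(8\gamma k)}\|w\|_\Sigma^2.$$

We prove Theorem 4 in Section 2. Sections 3 and 4 establish locality for the two families and deduce Theorems 1 and 2.

## 2. Analysis of stepwise regression

Throughout this section, put $\kappa=2\gamma$ and $\ell=\min\{n,s+r+k\}$, so that $s\ge64r^3\kappa^2k$. Let $T_*=\operatorname{supp}w$ and $\rho=\max_{|A|\le\ell}\|P_A\xi\|$.

**A. Passage to the sample.** Randomness enters only through the following lemma.

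**Lemma 5** (Good event). *If $m\ge Cm_0$, then with probability at least $1-\delta$ we have $\rho^2\le C\sigma^2m_0$ and*

$$\tfrac23m\|b\|_\Sigma^2\le\|Xb\|^2\le\tfrac43m\|b\|_\Sigma^2\quad\text{for every }\ell\text{-sparse }b. \tag{4}$$

*On this event, $\Gamma=X^\top X$ is $(r,\kappa)$-local up to order $\ell$.*

*Proof.* Fix $A$ with $|A|=\ell$. The matrix $X_A\Sigma_{AA}^{-1/2}$ has independent standard Gaussian entries. Its singular values lie within $\sqrt\ell+u$ of $\sqrt m$, except with probability $2e^{-u^2/2}$ (20). Gaussian concentration, conditionally on $X$, gives $\|P_A\xi\|\le\sigma(\sqrt\ell+u)$, except with probability $e^{-u^2/2}$.

Take $u^2=2\log\big(4\binom n\ell/\delta\big)$ and a union bound over $A$. Since $k\le\ell\le C(r,\gamma)k$, we have $(\sqrt\ell+u)^2=O(m_0)$, and both estimates follow.

By Eq. (4), for $|A|\le\ell$ the quantity $|z|_A^2$ for $\Gamma$ lies between $3/(4m)$ and $3/(2m)$ times its value for $\Sigma$. Hence Eq. (3) transfers to $\Gamma$ with a loss of a factor of two. □

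We work on this event from now on. For $|S|\le s+r$, let $w^S$ be the least squares estimate supported on $S$, and define

$$D(S)=\|X(w^S-w)\|^2,\qquad \Phi(S)=R(S)-\|\xi\|^2+2\rho^2.$$

We have $R(S)=\|\xi\|^2+D(S)-2\langle\xi,X(w^S-w)\rangle$. The inner product is at most $\rho\sqrt{D(S)}$ in absolute value, because $w^S-w$ is $\ell$-sparse. Therefore

$$\tfrac12D(S)\le\Phi(S)\le2D(S)+3\rho^2. \tag{5}$$

**B. The forward step.**

**Lemma 6** (Gain from a group). *If $|S|\le s$ and $\Phi(S)>4\rho^2$, then some $U$ with $|U|\le r$ satisfies*

$$\Phi(S\cup U)\le\Big(1-\frac1{2\kappa k}\Big)\Phi(S).$$

*Proof.* Let $z=X^\top(y-P_Sy)$, so that $z_S=0$. By Eq. (2), $R(S)-R(A)=|z|_A^2$ whenever $A\supseteq S$ and $|A|\le\ell$. Take $T=T_*\setminus S$. Since $R(S\cup T)\le\|\xi\|^2$,

$$|z|_{S\cup T}^2\ge\Phi(S)-2\rho^2\ge\Phi(S)/2.$$

Now apply Eq. (3) with $|T|\le k$. □

**C. The backward step.** Locality also forces the normalized dual vectors of the selected columns to be nearly orthogonal on average. This yields a cheap deletion.

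**Lemma 7** (Cost of a deletion). *Let $\lambda=r^2\kappa$. If $64\lambda k\le|S|\le s+r$, then some $i\in S$ satisfies*

$$R(S\setminus\{i\})-R(S)\le4\lambda D(S)/|S|.$$

*Proof.* Put $W=S\cup T_*$ and $H=\Gamma_{WW}^{-1}$, and note that $|W|\le\frac{65}{64}|S|$. For $i\in W$, define the unit vector $f_i=H^{1/2}e_i/\sqrt{H_{ii}}$.

Given signs $\epsilon_i$, let $z_i=\epsilon_i/\sqrt{H_{ii}}$. Since $\Gamma_{UU}^{-1}\preceq H_{UU}$, every $U\subseteq W$ with $|U|\le r$ has

$$|z|_U^2\le\Big\|\sum_{i\in U}\epsilon_if_i\Big\|^2\le r^2.$$

Eq. (3), applied to the pair $(\emptyset,W)$, then gives $\|\sum_{i\in W}\epsilon_if_i\|^2=|z|_W^2\le\lambda|W|$. As the signs are arbitrary,

$$\sum_{i\in W}|\langle g,f_i\rangle|\le\sqrt{\lambda|W|}\,\|g\|\qquad\text{for all }g\in\mathbb R^W. \tag{6}$$

Let $\Pi$ be the orthogonal projection onto the span of $\{f_j:j\in W\setminus S\}$, which has dimension at most $k$. The matrix $\Gamma_{SS}^{-1}$ is the Schur complement of $H$ onto $S$, so

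$$(\Gamma_{SS}^{-1})_{ii}=H_{ii}\big(1-\|\Pi f_i\|^2\big),\qquad i\in S.$$

Average Eq. (6) over a standard Gaussian vector $g$ in the range of $\Pi$. This gives $\sum_i\|\Pi f_i\|\le\sqrt{\pi\lambda|W|k/2}$. Hence at most $\sqrt{\pi\lambda|W|k}\le0.23|S|$ indices have $\|\Pi f_i\|^2>1/2$. Since $k\le|S|/64$, the set

$$I=\{i\in S\setminus T_*:\ \|\Pi f_i\|^2\le1/2\}$$

has at least $3|S|/4$ elements.

Next take $g=\Gamma_{WW}^{1/2}(w^S-w)_W$ in Eq. (6). Then $\|g\|^2=D(S)$, and $\langle g,f_i\rangle=w_i^S/\sqrt{H_{ii}}$ for $i\in I$. Some $i\in I$ therefore satisfies

$$\frac{(w_i^S)^2}{H_{ii}}\le\frac{\lambda|W|D(S)}{|I|^2}\le\frac{2\lambda D(S)}{|S|}.$$

Deleting $i$ increases the residual sum of squares by $(w_i^S)^2/(\Gamma_{SS}^{-1})_{ii}$, which is at most twice this quantity. □

**D. Convergence.**

**Proposition 8** (Contraction). *A round of Algorithm 1 that starts with $\Phi(S)>4\rho^2$ is accepted and multiplies $\Phi$ by at most $e^{-1/(4\kappa k)}$.*

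*Proof.* By Lemma 6, step 2 multiplies $\Phi$ by at most $e^{-1/(2\kappa k)}$. Step 3 makes at most $r$ deletions, each from a set of size greater than $s$. By Lemma 7 and Eq. (5), each deletion multiplies $\Phi$ by at most

$$1+\frac{8r^2\kappa}{s}\le e^{1/(8r\kappa k)}.$$

The product of these factors is at most $e^{-1/(4\kappa k)}$. Since $\Phi(S)>0$, the residual strictly decreases. □

*Proof of Theorem 4.* The value of $\Phi$ never increases from one round to the next. Proposition 8 shows that the final set satisfies

$$\Phi(S)\le\max\{4\rho^2,\ e^{-N/(4\kappa k)}\Phi(\emptyset)\}.$$

By Eq. (5), $\Phi(\emptyset)\le2\|Xw\|^2+3\rho^2$, and thus $D(S)\le8\rho^2+4e^{-N/(4\kappa k)}\|Xw\|^2$. Apply Eq. (4) to $\hat w-w$ and to $w$, and use the bound on $\rho$. □

## 3. Walk-summable models

**A. Pairs of features suffice.** Let $\bar K$ have the diagonal of $K=\Sigma^{-1}$ and off-diagonal entries $-|K_{ij}|$. By assumption, $\bar K$ is a positive definite M-matrix. Its inverse is therefore entrywise nonnegative, and $u=\bar K^{-1}\mathbf 1$ has positive entries. Comparing coefficients gives

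$$z^\top Kz=\sum_{i<j}|K_{ij}|u_iu_j\Big(\frac{z_i}{u_i}+\operatorname{sgn}(K_{ij})\frac{z_j}{u_j}\Big)^2+\sum_i\frac{z_i^2}{u_i}. \tag{7}$$

Call a quadratic form *pairwise* if it is a sum of squares of linear forms, each involving at most two variables.

**Proposition 9** (Locality of walk-summable models). *Every walk-summable covariance is $(2,1)$-local.*

*Proof.* Setting a variable to zero preserves pairwise forms. So does minimizing over a variable $x$. Indeed, the terms containing $x$ have the form $(\alpha_ex-L_e)^2$, where $L_e$ is a multiple of one other variable. Lagrange's identity gives

$$\min_x\sum_e(\alpha_ex-L_e)^2=\frac{\sum_{e<e'}(\alpha_eL_{e'}-\alpha_{e'}L_e)^2}{\sum_e\alpha_e^2},$$

and the right side is pairwise.

For the matrix $\Sigma$, we have $|z|_A^2=\min\{v^\top Kv:v_A=z_A\}$. Fix disjoint sets $S$ and $T$. By Eq. (7) and the two closure properties, there are vectors $a_e\in\mathbb R^T$, each with at most two nonzero entries, such that

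$$|z|_{S\cup T}^2=z_T^\top Mz_T\quad\text{whenever }z_S=0,\qquad M=\sum_ea_ea_e^\top\succ0.$$

Fix such a $z$ and let $U_e=\operatorname{supp}a_e$. Let $v\in\mathbb R^T$ minimize $v^\top Mv$ subject to $v_{U_e}=z_{U_e}$. The minimum equals $|z|_{S\cup U_e}^2$, so the Cauchy–Schwarz inequality gives

$$(a_e^\top z_T)^2=(a_e^\top v)^2\le(a_e^\top M^{-1}a_e)\,|z|_{S\cup U_e}^2.$$

Sum over $e$ and use $\sum_ea_e^\top M^{-1}a_e=\operatorname{tr}(M^{-1}M)=|T|$. □

**Remark 10** (Three variables per term). *Proposition 9 has no analogue for squares of linear forms in three variables. Write any covariance as $\Sigma=\varepsilon I+AA^\top$ with $A$ square. Let $Y_{i,0}=0$ and $Y_{i,j}=Y_{i,j-1}+A_{ij}g_j+\sqrt{\varepsilon/n}\,g_{ij}$, with independent standard Gaussians $g_j,g_{ij}$. The joint precision of $(g_j)$ and $(Y_{i,j})$ has three variables per term, while $(Y_{i,n})_i$ has covariance $\Sigma$. Locality passes to marginals. However, $I-(1-\varepsilon')\mathbf 1\mathbf 1^\top/n$ violates Eq. (3) at $z=\mathbf 1$ when $n>r$ and $\varepsilon'>0$ is small.*

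**B. A bound on the number of rounds.** To remove the second term in Theorem 4, we show that the error can visit only polynomially many scales. Define

$$V(S)=\min_{\operatorname{supp}b\subseteq S}\|w-b\|_\Sigma^2.$$

**Lemma 11** (Number of scales). *If $\Sigma$ is walk-summable, the positive values of $V(S)$ lie in $O(n^2k\log^2(2n))$ intervals of the form $[2^j,2^{j+1})$.*

*Proof.* Suppose $V(S)>0$. By duality, $V(S)$ is the maximum of $\langle w,z\rangle^2/z^\top Kz$ over nonzero $z$ with $z_S=0$. After rescaling the coordinates of $z$ and $w$, Eq. (7) reads $z^\top Kz=\sum_ec_eL_e(z)^2$. There are at most $n^2$ terms, each with $c_e>0$ and with $L_e(z)$ equal to $z_i$ or $z_i\pm z_j$.

Decompose a maximizer by its level sets as $z=\sum_{l\le n}\mu_l\zeta^l$, where $\mu_l\ge0$ and $\zeta_i^l=\operatorname{sgn}(z_i)\mathbf 1\{|z_i|\ge t_l\}$. Thresholding is odd and nondecreasing. For fixed $e$, no two of the numbers $L_e(\zeta^l)$ therefore have opposite signs. Consequently,

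$$z^\top Kz\ge\sum_l\mu_l^2\,(\zeta^l)^\top K\zeta^l,\qquad\langle w,z\rangle^2\le n\sum_l\mu_l^2\langle w,\zeta^l\rangle^2.$$

Thus some $\zeta\in\{0,\pm1\}^n$ with $\zeta_S=0$ has $\langle w,\zeta\rangle^2/\zeta^\top K\zeta\in[V(S)/n,V(S)]$. Let $c_e$ be the largest weight with $L_e(\zeta)\ne0$. Then $c_e\le\zeta^\top K\zeta\le4n^2c_e$, so

$$V(S)/n\le\langle w,\zeta\rangle^2/c_e\le4n^2V(S). \tag{8}$$

We count the scales of $|\langle w,\zeta\rangle|$ by an argument of Goemans (see 21). Suppose that $J$ positive values of this form are each more than twice the next. Their $2^J$ subset sums are distinct. Each sum is an integer combination of the at most $k$ nonzero entries of $w$, with coefficients in $[-J,J]$. Hence $2^J\le(2J+1)^k$, and $J=O(k\log(2k))$.

The positive values of $|\langle w,\zeta\rangle|$ thus meet $O(k\log(2k))$ dyadic intervals. For each of these intervals and each $e$, Eq. (8) confines $V(S)$ to $O(\log(2n))$ dyadic intervals. □

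*Proof of Theorem 1.* Run Algorithm 1 with $r=2$ and $s=2048k$, and work on the event of Lemma 5 with $\gamma=1$. Suppose that a round starts with $\Phi(S)>10\rho^2$. Since

$$D(S)=\|(I-P_S)Xw\|^2+\|P_S\xi\|^2,$$

Eq. (5) places $\|(I-P_S)Xw\|^2$ between $\Phi(S)/4$ and $2\Phi(S)$. Eq. (4) then gives

$$\tfrac3{16}\Phi(S)\le mV(S)\le3\Phi(S).$$

By Proposition 8, each dyadic interval contains $V(S)$ for only $O(k)$ such rounds. Lemma 11 shows that $N=O(n^2k^2\log^2(2n))$ rounds suffice to reach $\Phi(S)\le10\rho^2$. The output then has $D(S)\le20\rho^2$, and Lemma 5 completes the proof. □

## 4. Matérn fields

**Proposition 12** (Locality of Matérn fields). *For noninteger $\nu>0$, every covariance of the form in Eq. (1) is $(r,\gamma)$-local, with $r$ and $\gamma$ depending only on $d$ and $\nu$. If $\nu<1$, one may take $r=2$.*

Theorem 2 follows from this proposition and Theorem 4 with $N=\lceil8\gamma k\log(8/\eta)\rceil$. The rest of this section proves the proposition. All constants depend only on $d$ and $\nu$.

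**A. Reduction to Sobolev interpolation.** Changing coordinates and rescaling $\Sigma$, we may assume $B=I$ and $c=1$. The formula for $M_\nu$ does not depend on the dimension. After embedding the locations in $\mathbb R^{d+1}$ if necessary, we may therefore assume that $d\ge2$ and that $a=\nu+d/2$ is not an integer. Write

$$\nu=q+\alpha,\qquad a=p+t,\qquad q,p\in\mathbb Z_{\ge0},\quad0<\alpha,t<1.$$

The reproducing kernel Hilbert space of $M_\nu$ is $H^a(\mathbb R^d)$, with equivalent norms (22, Chap. 10). We use the norm $\|f\|^2=\|f\|_{L^2}^2+[\nabla^pf]_{\mathbb R^d}^2$, where

$$[g]_\Omega^2=\int_\Omega\int_\Omega\frac{|g(x)-g(x')|^2}{|x-x'|^{d+2t}}\,dx\,dx'.$$

We need the Sobolev embedding $\|f\|_{C^{q,\alpha}}\le C\|f\|$. We also need the fractional Hardy inequality (23), valid because $2t<d$:

$$\int_{\mathbb R^d}\frac{|g(x)|^2}{|x-x_0|^{2t}}\,dx\le C[g]_{\mathbb R^d}^2,\qquad g\in H^t(\mathbb R^d),\quad x_0\in\mathbb R^d. \tag{9}$$

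To include the nuggets, consider pairs $\varphi=(f,e)\in H^a\times\mathbb R^n$ with $\|\varphi\|^2=\|f\|^2+\|e\|^2$. Define $\Lambda_i\varphi=f(x_i)+\tau_ie_i$. When $H^a$ carries its reproducing kernel norm, these functionals have Gram matrix $\Sigma$. Hence

$$|z|_A^2\asymp\min\{\|\varphi\|^2:\ \Lambda_i\varphi=z_i\text{ for all }i\in A\}. \tag{10}$$

We say that $\varphi$ *interpolates $z$ on $A$* if it satisfies these constraints. A smooth function $\theta$ acts on pairs by $\theta\varphi=(\theta f,(\theta(x_i)e_i)_i)$, so that $\Lambda_i(\theta\varphi)=\theta(x_i)\Lambda_i\varphi$.

**Lemma 13** (Cutoff estimate). *Let $Q$ be a cube of side $h\le2$. Let $\theta$ be smooth and supported in $Q$, with $|\partial^\beta\theta|\le Ch^{-|\beta|}$ for $|\beta|\le p+1$. Then every $\varphi=(f,e)$ satisfies*

$$\|\theta\varphi\|\le C'\Big(\|\varphi\|+h^{-\nu}\sup_Q|f|\Big).$$

*Proof.* The bound on the second component is immediate. For the first, let $x_0$ be the center of $Q$, and put $\tilde f(x)=h^{-\nu}f(x_0+hx)$ and $\tilde\theta(x)=\theta(x_0+hx)$. This scaling preserves $[\nabla^pf]_{\mathbb R^d}$, because $p+t=\nu+d/2$.

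On the unit cube $Q_0$, the $H^a$ norm is equivalent to $\|\cdot\|_{L^2(Q_0)}+[\nabla^p\,\cdot\,]_{Q_0}$. Thus

$$\|\tilde f\|_{H^a(Q_0)}\le C\Big(\|f\|+h^{-\nu}\sup_Q|f|\Big).$$

Extend $\tilde f|_{Q_0}$ boundedly to $H^a(\mathbb R^d)$ and multiply by $\tilde\theta$, whose $C^{p+1}$ norm is bounded. This gives the same estimate for $\|\tilde\theta\tilde f\|$. Scaling back preserves the seminorm and multiplies the $L^2$ norm by $h^a\le2^a$. □

**B. Compatible local interpolants.** Write $J_xf$ for the Taylor polynomial of $f$ of degree $q$ at $x$. Let $\mathcal C$ be a closed, convex, symmetric set of polynomials of degree at most $q$. We call $\mathcal C$ *Whitney convex at $x$ with constant $A_0$* if $J_x(PP')\in A_0\mathcal C$ whenever $P\in\mathcal C$, $\deg P'\le q$, $0<h\le1$, and

$$|\partial^\beta P(x)|\le h^{\nu-|\beta|},\qquad|\partial^\beta P'(x)|\le h^{-|\beta|}\qquad\text{for }|\beta|\le q. \tag{11}$$

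We use the main theorem of (17), with the modulus of continuity $\omega(h)=h^\alpha$.

**Theorem 14** (Fefferman's finiteness theorem). *For $q\ge1$, there is an integer $r=r(q,d)$ with the following property. Let $E\subset\mathbb R^d$ be finite. For each $x\in E$, let $P_x$ be a polynomial of degree at most $q$, and let $\mathcal C_x$ be Whitney convex at $x$ with constant $A_0$. Suppose that every $E'\subseteq E$ with $|E'|\le r$ admits a function $g'$ with $\|g'\|_{C^{q,\alpha}}\le1$ and $J_xg'-P_x\in\mathcal C_x$ for all $x\in E'$. Then some $g$ satisfies*

$$\|g\|_{C^{q,\alpha}}\le A_1,\qquad J_xg-P_x\in A_1\mathcal C_x\quad\text{for all }x\in E,$$

*where $A_1$ depends only on $A_0$, $q$, and $d$.*

Take this $r$ if $q\ge1$, and take $r=2$ if $q=0$. Fix disjoint sets $S$ and $T\neq\emptyset$, and a vector $z$ with $z_S=0$. By Eq. (10) and homogeneity, Proposition 12 reduces to the following task. We are given, for every $U\subseteq T$ with $|U|\le r$, a pair

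$$\varphi^U=(f^U,e^U)\ \text{ interpolating }z\text{ on }S\cup U,\qquad\|\varphi^U\|\le1. \tag{12}$$

We must interpolate $z$ on $S\cup T$ with squared norm at most $C|T|$.

**Lemma 15** (Compatible interpolants). *Under Eq. (12), there are pairs $\varphi_i=(f_i,e^i)$, $i\in T$, such that $\varphi_i$ interpolates $z$ on $S\cup\{i\}$, $\|\varphi_i\|\le C$, and*

$$|f_i(x)-f_j(x)|\le C\big(|x-x_i|+|x-x_j|\big)^\nu\qquad\text{for }x\in\mathbb R^d,\ i,j\in T. \tag{13}$$

*Proof.* Suppose first that $q\ge1$. For $i\in T$, put $P_i=J_{x_i}f^{\{i\}}$ and

$$\mathcal C_i=\{J_{x_i}f:\ \varphi=(f,e),\ \|\varphi\|\le2,\ \Lambda_j\varphi=0\text{ for all }j\in S\cup\{i\}\}.$$

This set is the image of a closed ball of a Hilbert space under a bounded linear map of finite rank. It is therefore compact, convex, and symmetric.

To check Whitney convexity, let $P=J_{x_i}f\in\mathcal C_i$ arise from $\varphi=(f,e)$, and let $P'$ and $h$ satisfy Eq. (11). Taylor's theorem and the Sobolev embedding give $|f|\le Ch^\nu$ on the cube of side $h$ centered at $x_i$. Let $\chi$ be a fixed smooth function that equals one near the origin and is supported in the centered unit cube. Put

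$$\theta(x)=P'(x)\,\chi\big((x-x_i)/h\big).$$

Lemma 13 gives $\|\theta\varphi\|\le C$. The pair $\theta\varphi$ satisfies the same vanishing conditions as $\varphi$, and $J_{x_i}(\theta f)=J_{x_i}(PP')$. Hence $J_{x_i}(PP')\in C\,\mathcal C_i$, with a constant independent of $S$.

For $i\in U$, the difference $\varphi^U-\varphi^{\{i\}}$ shows that $J_{x_i}f^U-P_i\in\mathcal C_i$. After dividing $f^U$ and $P_i$ by a fixed constant at least one, we may thus apply Theorem 14. We obtain a function $g$ with $\|g\|_{C^{q,\alpha}}\le C$ and $J_{x_i}g-P_i\in C\,\mathcal C_i$ for all $i\in T$.

By the definition of $\mathcal C_i$, we can add a pair of bounded norm to $\varphi^{\{i\}}$ so that the sum $\varphi_i$ still interpolates $z$ on $S\cup\{i\}$ and has $J_{x_i}f_i=J_{x_i}g$.

If $q=0$, Eq. (12) is used as follows. Let $\mathcal C_i=[-b_i,b_i]$ and $P_i$ be defined as above, and let $I_i=P_i+\mathcal C_i$. The function $f^{\{i,j\}}$ takes values in $I_i$ at $x_i$ and in $I_j$ at $x_j$. Therefore $\operatorname{dist}(I_i,I_j)\le C_0|x_i-x_j|^\nu$. Following McShane (24), set

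$$g(x)=\min_{j\in T}\big(P_j+b_j+C_0|x-x_j|^\nu\big).$$

This function has Hölder seminorm at most $C_0$, and $g(x_i)\in I_i$ for every $i\in T$. We can again choose $\varphi_i$ with $f_i(x_i)=g(x_i)$.

In both cases, Taylor's theorem gives $|f_i(x)-g(x)|\le C|x-x_i|^\nu$. Eq. (13) follows from the triangle inequality. □

**C. A partition with few interfaces.** We now measure distances in the maximum norm and identify $T$ with its set of locations. Cubes are closed, $h_Q$ is the side of $Q$, and $\mu Q$ is its concentric dilate by a factor $\mu$.

Start from the unit lattice cubes, and bisect a cube $Q$ in every coordinate whenever $3Q$ contains at least two points of $T$. The process stops after finitely many bisections. For a final cube, put $Q^*=1.1Q$. Call $Q$ and $Q'$ *neighbors* if $Q^*$ meets $Q'^*$.

The sides of neighbors differ by a factor of at most two. Otherwise, the triple of the smaller cube's parent would lie inside the triple of the larger cube, which would then have been bisected. Consequently, each cube has boundedly many neighbors. There is also a smooth partition of unity $\theta_Q\ge0$, with $\operatorname{supp}\theta_Q\subseteq Q^*$ and $|\partial^\beta\theta_Q|\le C_\beta h_Q^{-|\beta|}$.

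Choose nested sets $\mathcal N_0\subseteq\mathcal N_1\subseteq\cdots\subseteq T$, where $\mathcal N_j$ is maximal subject to having mutual distances at least $2^{-j}/10$. If $h_Q=2^{-j}$ and $7Q$ meets $T$, label $Q$ by a point of $\mathcal N_j$ nearest to its center. The label is within $4h_Q$ of the center. Otherwise, give $Q$ a blank label. Only unit cubes can be blank, because the triple of the parent of $Q$ lies in $7Q$. Call a cube *mixed* if one of its neighbors has a different label.

**Lemma 16** (Properties of the labels). *If $i\in T$ and $x_i\in Q^*$, then $Q$ has label $i$. Moreover, there are at most $C|T|$ mixed cubes.*

*Proof.* Let $h_Q=2^{-j}$ and $x_i\in Q^*$. Some point of $\mathcal N_j$ is within $h_Q/10$ of $x_i$, and hence lies in $3Q$. Since $3Q$ contains at most one point of $T$, that point is $x_i$. All other points of $T$ are farther from the center. This proves the first assertion.

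A mixed cube with $j<8$ lies within a bounded distance of $T$, so there are at most $C|T|$ of these. Let $Q$ be mixed with $j\ge8$. Neither $Q$ nor its neighbors are blank. The label of $Q$ and a different neighboring label both belong to $\mathcal N_{j+1}$, and their distance is at most

$$14h_Q<2^{-(j-8)}/10.$$

They cannot both belong to $\mathcal N_{j-8}$. One of them therefore first enters the nested sets at a level between $j-7$ and $j+1$. Charge $Q$ to that point, which is within $10h_Q$ of its center. Each point is charged at no more than nine levels, and by boundedly many cubes at each level. □

**D. Assembly of the global interpolant.**

*Proof of Proposition 12.* Let $\varphi_Q=(f_Q,e^Q)$ be the pair $\varphi_i$ of Lemma 15 if $Q$ has label $i$, and let it be zero if $Q$ is blank. Define the finite sum

$$\varphi=(f,e)=\sum_Q\theta_Q\varphi_Q.$$

Every $\varphi_Q$ interpolates zero on $S$, so $\varphi$ does too. By the first assertion of Lemma 16, $\varphi$ interpolates $z$ on $T$. Each coordinate $e_j$ is a convex combination of zero and the numbers $e_j^i$. Hence $\|e\|^2\le\sum_{i\in T}\|e^i\|^2\le C|T|$.

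To estimate $f$, define the seminorms

$$\|g\|_Q^2=\|g\|_{L^2(Q)}^2+[\nabla^pg]_{Q^*}^2+h_Q^{-2t}\|\nabla^pg\|_{L^2(Q)}^2.$$

They satisfy

$$\|g\|^2\le C\sum_Q\|g\|_Q^2. \tag{14}$$

To see this, consider $x\in Q$ and $x'\in Q'$ in the double integral defining $[\nabla^pg]_{\mathbb R^d}^2$. The pairs with $x'\in Q^*$ or $x\in Q'^*$ are covered by the middle terms of the seminorms. All other pairs have $|x-x'|\ge\max(h_Q,h_{Q'})/20$. For these, bound the numerator by $2|\nabla^pg(x)|^2+2|\nabla^pg(x')|^2$, and integrate each term in the other variable. The result is covered by the last terms of the seminorms.

In the opposite direction, the bounded overlap of the cubes $Q^*$ and Eq. (9) give, for every point $x_0$,

$$\sum_{Q:\ x_0\in8Q}\|g\|_Q^2\le C\|g\|^2. \tag{15}$$

In particular, $\|g\|_Q\le C\|g\|$ for each cube. Applying Eq. (15) with $g=f_i$ and $x_0=x_i$, and summing over $i\in T$, yields

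$$\sum_Q\|f_Q\|_Q^2\le C|T|. \tag{16}$$

On $Q^*$, we have

$$f=f_Q+\sum_{Q'\text{ neighbor of }Q}\theta_{Q'}(f_{Q'}-f_Q).$$

The sum vanishes unless $Q$ is mixed. For any neighbor $Q'$, Eq. (13) gives $|f_{Q'}-f_Q|\le Ch_{Q'}^\nu$ on $Q'^*$ when both labels are points. If either label is blank, both sides are at least $1/2$, and the same bound follows from the Sobolev embedding. Lemma 13 therefore gives $\|\theta_{Q'}(f_{Q'}-f_Q)\|\le C$, and so

$$\|f\|_Q\le\|f_Q\|_Q+C\,\mathbf 1\{Q\text{ is mixed}\}.$$

Square this inequality and sum over $Q$. Eqs. (14) and (16), together with Lemma 16, give $\|f\|^2\le C|T|$. Thus $\varphi$ interpolates $z$ on $S\cup T$ with $\|\varphi\|^2\le C|T|$, and Eq. (10) yields Eq. (3). □
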